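# MINIMAX ESTIMATION OF A PERIODIC FUNCTION FROM POISSON SAMPLES WITH UNRECORDED TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of period one is sampled with Gaussian noise at $n$ successive points of a Poisson process of known rate $\mu$, and the sample times are discarded. For $n\ge\mu\ge3$ and Hölder smoothness $\alpha$, the minimax risk for estimating the function up to a shift is, within powers of $\log n$,
$$n^{-\frac{2\alpha}{2\alpha+1}}+\mu^{-\alpha}+\mu^{-\frac{2\alpha}{\alpha+1}}.$$
The first term is the rate with recorded times. It is attained without a logarithmic penalty until the record comes within a logarithmic factor of a critical length. Beyond that length, further data improve the risk by logarithmic factors at most. The estimator is adaptive over any compact range of $\alpha$, but it uses an exhaustive search.

MSC2020: Primary 62G08; secondary 62C20, 62M05.

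*Key words and phrases.* Nonparametric regression, Poisson process, Hölder class, adaptive, hidden Markov model, multi-reference alignment.

## 1. Introduction

Randomly spaced samples can often be analyzed as if they were equispaced. Cai and Brown (1999) showed that wavelet thresholding, applied in this way to a uniform design, comes within a logarithm of the minimax rate on Hölder classes with $\alpha\ge1/2$. Chicken (2001) removed the logarithm by block thresholding and obtained the rate $\mu^{-2\alpha/(2\alpha+1)}$ for Poisson samples on the unit interval. These estimators use only the order of the responses. Over one interval, then, the sample times need not be recorded.

Chicken works with periodized wavelets and, in his simulations, follows the Poisson process through 200 intervals, forming a separate estimate on each. When the signal is periodic, one would like to pool the intervals. Without the times this is a different problem. The timing error accumulates, the ends of the periods are unmarked, and the position in the cycle must eventually be recovered from the noisy values of the unknown function itself. For how long can the times be ignored at no cost, and what can be achieved afterwards?

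Dahlhaus et al. (2017) studied a periodic curve observed along a hidden random phase. They proved identifiability and proposed an EM algorithm. A noiseless discrete version is the periodic scenery reconstruction problem of Matzinger and Lember (2006). Kumar (2015) estimated bandlimited functions from one pass of samples at unknown renewal locations. Bigot and Gendre (2013) and Bandeira et al. (2020) obtained minimax results for separate copies of a signal, each sampled regularly and shifted rigidly. No minimax rates appear to be known for a single record with accumulating timing error.

This paper determines those rates, up to logarithms, for every Hölder class and every record of at least one period. The times can be discarded at no cost in rate for about $\mu^{\alpha-1/2}$ periods if $1/2<\alpha\le1$, and for about $\mu^{\alpha/(\alpha+1)}$ periods if $\alpha\ge1$. The condition $\alpha\ge1/2$ in the earlier papers is the point at which this allowance reaches one period. For longer records the risk meets a floor. When $\alpha>1$ the floor is $\mu^{-2\alpha/(\alpha+1)}$, which exceeds $\mu^{-2}$ however smooth the function is.

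Section 2 gives the estimator and the theorems. Section 3 explains the rates, and the proofs are in Section 4.

## 2. Methodology

### 2.1 Windows and Shifts

All functions are real and have period one. The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $g_k$ is the $k$th Fourier coefficient of $g$. Let $\mathcal T_K$ be the trigonometric polynomials of degree at most $K$. Put
$$S_sg=g(\cdot+s),\qquad d(g,h)=\min_s\|S_sg-h\|.$$

The observations are
$$y_i=f(t_i)+\sigma\varepsilon_i,\qquad t_i=t_0+\frac{E_1+\dots+E_i}{\mu},\qquad i=1,\dots,n.\tag{1}$$
The $E_i$ are standard exponential, the $\varepsilon_i$ are standard normal, $t_0$ is uniform on $[0,1]$, and all are independent. Only $y_1,\dots,y_n$ are seen. The parameters $\mu$ and $\sigma>0$ are known, and $n\ge\mu\ge3$. Since $f$ and $S_sf$ give the same distribution, the quantity of interest is
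$$R(n,\mu)=\inf_{\hat f}\sup_{f\in\Lambda^\alpha(M)}E\,d(\hat f,f)^2,$$
where $\Lambda^\alpha(M)$ is the Hölder ball of Section 2.3.

Let $m=\lfloor\mu\rfloor$ and $T=\lfloor n/m\rfloor$. Cut the record into $T$ windows of $m$ responses, and treat each window as an equispaced sample of one period. For $K<m/2$, define $\Pi:\mathbb R^m\to\mathcal T_K$ by
$$(\Pi v)_k=\frac1m\sum_{j=1}^m v_je^{-2\pi\mathrm ikj/m},\qquad |k|\le K,$$
and set
$$Z_p=\Pi(y_{pm+1},\dots,y_{pm+m}),\qquad p=0,\dots,T-1.$$
The map $\Pi$ recovers every $g\in\mathcal T_K$ from its values at the points $j/m$, and $\|\Pi v\|\le\max_j|v_j|$. Thus $Z_p$ estimates $f$ shifted by the unknown phase $\theta_p=t_{pm}-p$.

### 2.2 The Estimator

Each possible template is used to follow the phase through the record. A template is retained if the windows, once aligned, agree with it. Poor alignment blurs the signal, so the least blurred of the retained templates is selected.

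If $n>\mu^2$, use only the first $\lfloor\mu^2\rfloor$ responses and redefine $n$ accordingly. If $\mu$ is below a fixed large constant, use the estimate $0$. Otherwise, suppose first that $\alpha$ is known, and put
$$\gamma=\min\Big(\alpha,\frac{2\alpha}{\alpha+1}\Big),\qquad L=\log\mu,\qquad \delta=n^{-\frac{\alpha}{2\alpha+1}}+\Big(\frac L\mu\Big)^{\gamma/2},\qquad K=\lfloor c_0\delta^{-1/\alpha}\rfloor .$$
The small constant $c_0$, and the large constants $C_1,C_2$ below, are fixed in Section 4. Let $\mathcal G\subset\mathcal T_K$ be the finite set of templates described in Section 2.3. Put $b=\lfloor c_0^2\mu/(K^2L)\rfloor$ and divide the windows into $J=\lceil T/b\rceil$ consecutive groups $B$, each of at most $b$ windows. Let $\Sigma$ be the multiples of $1/m$ modulo one.

*Tracking.* A candidate consists of a template $g\in\mathcal G$ and two numbers $s_B,a_B\in\Sigma$ for each group. Put
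$$w=\lceil1/\|g'\|\rceil,\qquad I=\Big[-\frac1{12K},\frac1{12K}\Big],\qquad \Phi_g(x)=\langle S_xg,g'\rangle,$$
with $w=\infty$ if $g$ is constant. For the first $w$ windows of $B$, set $x_p=0$. For the others, let $x_p\in I$ minimize
$$\Big|\Phi_g(x)-\frac1w\sum_{q=p-w}^{p-1}\langle S_{-s_B}Z_q,g'\rangle\Big|.$$
The estimated phase and the aligned residual are
$$\varphi_p=s_B+x_p+a_B,\qquad r_p=S_{-\varphi_p}Z_p-g.$$
For a fixed candidate, $\varphi_p$ depends only on earlier windows.

*Checking.* Write $u(h)=h/\|h\|$, with $u(0)=0$. A template $g$ is retained if some candidate with that template satisfies
$$\Big\|\frac1T\sum_pr_p\Big\|\le C_1\delta\tag{2}$$
and
$$\frac1T\sum_B\sum_{p\in B}\big\langle u(S_{z_B}h-g),r_p\big\rangle\le C_1\delta\qquad\text{for all }h\in\mathcal G,\ (z_B)\in\Sigma^J.\tag{3}$$

*Selection.* Measure how far the amplitudes of $g$ fall short of those of $h$ by
$$\Delta(h,g)=\Big(\sum_k(|h_k|-|g_k|)_+^2\Big)^{1/2}.$$
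Let $\hat f_\alpha$ be a retained template $g$ that minimizes $\max\{\Delta(h,g):h\text{ retained}\}$. If none is retained, let $\hat f_\alpha=0$.

When it is known only that $\alpha\in[\alpha_0,\alpha_1]$, use the method of Lepski (1990). Let $\beta$ run over the points $\alpha_0+j/L$ of this interval, and write $\delta(\beta)$ for the corresponding $\delta$. Set $\hat f=\hat f_\beta$ for the largest $\beta$ such that $d(\hat f_\beta,\hat f_{\beta'})\le2C_2\delta(\beta')$ for all smaller $\beta'$.

**Theorem 1** *Let $0<\alpha_0\le\alpha_1<\infty$ and $M,\sigma>0$ be given. There is a constant $C$, depending only on these, such that in model (1), for all $n\ge\mu\ge3$ and $\alpha\in[\alpha_0,\alpha_1]$,*
$$\sup_{f\in\Lambda^\alpha(M)}E\,d(\hat f,f)^2\le C\Big\{n^{-\frac{2\alpha}{2\alpha+1}}+\Big(\frac{\log\mu}{\mu}\Big)^{\gamma}\Big\}.$$

Neither exponent can be improved.

**Theorem 2** *For all $\alpha,M,\sigma>0$ there is $c>0$ such that, for all $n\ge\mu\ge3$,*
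$$R(n,\mu)\ge c\Big\{n^{-\frac{2\alpha}{2\alpha+1}}+\mu^{-\gamma}(\log n)^{-2\alpha-\gamma}\Big\}.$$

Comparing the two terms gives the critical length of the record.

**Corollary 1** *Fix $\nu\ge0$ and let $n=\lceil\mu^{1+\nu}\rceil$, so that about $\mu^\nu$ periods are observed. Put*
$$\nu^*=\min\Big(\alpha-\frac12,\ \frac{\alpha}{\alpha+1}\Big).$$
*As $\mu\to\infty$, $R(n,\mu)\asymp n^{-2\alpha/(2\alpha+1)}$ if $\nu<\nu^*$, and $R(n,\mu)=\mu^{-\gamma+o(1)}$ if $\nu\ge\nu^*$.*

For $\alpha\ge1$ the proofs use little of the Poisson structure.

**Corollary 2** *Let the $E_i$ in (1) be i.i.d. and positive, with a known law that has mean one, a bounded density and a finite exponential moment. Then Theorem 1 holds, and Theorem 2 holds for $\alpha\ge1$, with constants depending also on this law.*

The search over candidates is not practical. If the first harmonic is bounded away from zero, it can serve as a clock and no search is needed. Take $K=\lfloor\min(n^{1/(2\alpha+1)},\sqrt\mu)\rfloor$, let $2\pi\varphi_p$ be the argument of the first Fourier coefficient of $Z_{p-1}$, and put
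$$\tilde f=\frac1{T-1}\sum_{p=1}^{T-1}S_{-\varphi_p}Z_p.$$
This uses the whole record and takes $O(n\log\mu)$ operations. As before, the estimate is $0$ for small $\mu$.

**Theorem 3** *Let $\alpha\ge1$, $\rho>0$ and $n\ge2\mu$. For a constant $C$ depending on $\alpha,M,\sigma,\rho$,*
$$\sup_{f\in\Lambda^\alpha(M),\ |f_1|\ge\rho}E\,d(\tilde f,f)^2\le C\big\{n^{-\frac{2\alpha}{2\alpha+1}}+\mu^{-(\alpha\wedge2)}\big\}.$$

### 2.3 Function Spaces

Write $\alpha=j+s$ with $j$ an integer and $0<s\le1$. The ball $\Lambda^\alpha(M)$ consists of the periodic functions with
$$\|f\|_\infty\le M,\qquad |f^{(j)}(x)-f^{(j)}(x')|\le M|x-x'|^s.$$
Every derivative of a periodic function has a zero, so these balls decrease as $\alpha$ increases.

Let $V_Kf\in\mathcal T_K$ be the de la Vallée Poussin mean of $f$. The inequalities of Jackson and Bernstein–Stechkin (see DeVore and Lorentz (1993)) give, for $f\in\Lambda^\alpha(M)$,
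$$\|f-V_Kf\|_\infty\le CK^{-\alpha},\qquad\|(V_Kf)^{(l)}\|\le CK^{(l-\alpha)_+},\quad l=1,2.\tag{4}$$
By Kolmogorov and Tikhomirov (1959), $\Lambda^\alpha(M)$ contains a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/\alpha})$ elements. The set $\mathcal G$ is the image of such a net under $V_K$. The constants in these facts are bounded for $\alpha$ in a compact subset of $(0,\infty)$.

## 3. Comparison of Rates

The two floors have different causes. The following account is heuristic and is not used in the proofs.

After $l$ samples the timing error is about $\sqrt l/\mu$. A component of frequency $K$ therefore keeps its phase for about $\mu^2/K^2$ samples. In a Hölder ball its amplitude may be as large as $K^{-\alpha}$.

If $K>\sqrt\mu$, the phase is lost within one period. The relative sign of two bursts of oscillation separated by a quiet stretch is then hidden. This gives the floor $\mu^{-\alpha}$.

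If $K<\sqrt\mu$, the phase lasts for many periods, but the energy collected in that time is only $K^{-2\alpha}\mu^2/K^2$. This falls below the noise level at $K=\mu^{1/(\alpha+1)}$, as in the threshold effect for phase-locked loops (Viterbi (1966)). A long record still reveals the amplitudes of such components, but their relative phases can be hidden. This gives the floor $\mu^{-2\alpha/(\alpha+1)}$, which is the larger one when $\alpha>1$. Theorem 3 shows that a strong first harmonic lowers it.

| $\alpha$ | 1/4 | 1/2 | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Risk exponent, one period | 1/4 | 1/2 | 2/3 | 4/5 | 6/7 | 1 |
| Risk exponent at the floor, $\gamma$ | 1/4 | 1/2 | 1 | 4/3 | 3/2 | 2 |
| Critical number of periods, $\nu^*$ | negative | 0 | 1/2 | 2/3 | 3/4 | 1 |

Table 1: Risks as powers of $1/\mu$, and the critical number of periods as a power of $\mu$.

The exact logarithmic factor at the floor is not determined here. Nor is it shown that the rate of Theorem 1 can be reached in polynomial time.

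## 4. Proof

The constants $c,C$ may change from line to line and do not depend on $n$, $\mu$ or $f$. In the upper bounds they are uniform over $\alpha\in[\alpha_0,\alpha_1]$, and $\mu$ may be assumed large.

Let $\mathcal F_p$ be generated by $t_0,\dots,t_{pm}$ and $\varepsilon_1,\dots,\varepsilon_{pm}$. Suppose $n\le\mu^2$. Then $|l/m-l/\mu|\le2\sqrt l/\mu$ for $l\le n$. By Bernstein's inequality and a union bound, there are a constant $C_0\ge1$ and an event $\Omega$ of probability at least $1-\mu^{-3}$ on which
$$|t_{i+l}-t_i-l/m|\le C_0\sqrt{(l\vee m)L}\big/\mu\qquad\text{for all }0\le i<i+l\le n.$$
In particular, on $\Omega$,
$$|\theta_p-\theta_q|\le C_0\sqrt{|p-q|L/\mu}.\tag{5}$$
Take $c_0=1/(24C_0)$.

**Lemma 1** *Let $f\in\Lambda^\alpha(M)$, $K<m/2$ and $g\in\mathcal T_K$. Then*
$$Z_p=S_{\theta_p}g+b_p+\xi_p,$$
*where $\xi_p\in\mathcal T_K$ is $\mathcal F_{p+1}$-measurable, has conditional mean zero, and satisfies*
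$$E\big(e^{\langle h,\xi_p\rangle}\mid\mathcal F_p\big)\le e^{C\|h\|^2/\mu},\qquad h\in\mathcal T_K.\tag{6}$$
*If $\alpha\ge1$, then $\|b_p\|\le\|f-g\|_\infty+C\mu^{-(\alpha\wedge2)/2}$. If $\alpha<1$ and $n\le\mu^2$, then $\|b_p\|\le\|f-g\|_\infty+C(L/\mu)^{\alpha/2}$ on $\Omega$.*

Proof: For $1\le j\le m$, put
$$\zeta_j=t_{pm+j}-t_{pm}-j/m,\qquad v_j=f(\theta_p+j/m+\zeta_j)-f(\theta_p+j/m).$$
The $\zeta_j$ are independent of $\mathcal F_p$. The difference $Z_p-S_{\theta_p}g$ is the sum of a term of norm at most $\|f-g\|_\infty$, the term $\Pi v$, and the transformed noise. Put the first in $b_p$ and the last in $\xi_p$. The inner product of the last with $h$ is $N(0,\sigma^2\|h\|^2/m)$, independently of the times.

If $\alpha<1$, then $|v_j|\le C(L/\mu)^{\alpha/2}$ on $\Omega$, and $\Pi v$ is put in $b_p$.

If $\alpha\ge1$, use $|E\zeta_j|\le1/\mu$ and $E\zeta_j^2\le C/\mu$. Taylor's formula, or the Lipschitz bound when $\alpha=1$, gives
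$$|E(v_j\mid\mathcal F_p)|\le C\mu^{-(\alpha\wedge2)/2}.$$
Put $E(\Pi v\mid\mathcal F_p)$ in $b_p$ and the centered part in $\xi_p$. We have $\|\Pi v\|\le M\min(1,\max_j|\zeta_j|)$. The maximal form of Bernstein's inequality gives $P(\max_j|\zeta_j|>x)\le Ce^{-c\mu x^2}$ for $0<x\le1$. So $\langle h,\Pi v\rangle$ is conditionally sub-Gaussian with scale $C\|h\|/\sqrt\mu$, and (6) follows. ∎

The next lemma shows that the error caused by a short blur is of second order, and that it can be read from the loss of amplitude.

**Lemma 2** *Let $X$ be a bounded random variable with mean $\bar x$ and variance $v$, and let $g\in\mathcal T_K$. Then*
$$\|ES_Xg-S_{\bar x}g\|\le v\|g''\|/2.$$
*If $X$ lies in an interval of length $1/(2K)$, then $|Ee^{2\pi\mathrm ikX}|\le1-8k^2v$ for $|k|\le K$.*

Proof: The first statement is Taylor's formula in $L^2$. For the second, let $X'$ be an independent copy of $X$. Since $\cos x\le1-2x^2/\pi^2$ for $|x|\le\pi$,
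$$|Ee^{2\pi\mathrm ikX}|^2=E\cos\big(2\pi k(X-X')\big)\le1-16k^2v.\qquad∎$$

**Proof of theorem 1.** At $n=\lfloor\mu^2\rfloor$ the first term of the bound is at most $C\mu^{-\gamma}$, so we may assume $n\le\mu^2$. The definitions of $\delta$ and $K$ give
$$K^{-\alpha}\le C\delta,\qquad K\le\delta^{-1/\alpha}\le n\delta^2,\qquad KL/\mu\le\delta,\qquad K^2L/\mu\le c_0^2.\tag{7}$$
Thus $b\ge1$. Also $L\le Cn\delta^2$ and $T\le2n/\mu$, so
$$JL\le L+Cn(KL/\mu)^2\le Cn\delta^2.\tag{8}$$

Fix $g^*\in\mathcal G$ with $\|f-g^*\|_\infty\le C\delta$, and apply Lemma 1 to it. Then $\|b_p\|\le C\delta$ on $\Omega$. Write $D_1$ and $D_2$ for the norms of the first two derivatives of $g^*$. By (4) and (7),
$$D_1\le CK^{(1-\alpha)_+},\qquad D_1/m\le C\delta,\qquad D_2\le2\pi KD_1.\tag{9}$$

*Step 1: the noise.* Fix a candidate and nonrandom $u_p\in\mathcal T_K$ with $\|u_p\|\le1$. Since $\varphi_p$ is $\mathcal F_p$-measurable and $\mu T\ge n/2$, (6) gives
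$$P\Big(\frac1T\sum_p\langle u_p,S_{-\varphi_p}\xi_p\rangle>x\Big)\le e^{-cnx^2}.$$
Apply this to every candidate, first with the sequences $u_p$ that occur in (3), and then with constant sequences from a $1/2$-net of the unit sphere of $\mathcal T_K$. By (7) and (8), the number of cases is at most $2|\mathcal G|^2m^{3J}5^{2K+1}\le e^{Cn\delta^2}$. So, with probability at least $1-\mu^{-3}$, the $\xi_p$ contribute at most $C\delta$ in absolute value to (2) and (3), simultaneously for all candidates.

Let $w$ correspond to $g^*$. A union bound over at most $\mu^2$ pairs $(s,p)$ shows that, with probability at least $1-\mu^{-3}$,
$$\Big|\frac1w\sum_{q=p-w}^{p-1}\langle S_{-s}\xi_q,(g^*)'\rangle\Big|\le CD_1\sqrt{\frac L{w\mu}}\qquad\text{for all }s\in\Sigma,\ w\le p<T.\tag{10}$$
From now on we work on the intersection of these two events with $\Omega$.

For any candidate, put $e_p=\theta_p-\varphi_p$. Let $\bar e_B$ and $v_B$ be the mean and variance of $e_p$ over $p\in B$. By (5), $\theta_p$ varies by at most $1/(24K)$ within a group, and $x_p\in I$. Hence the $e_p$ of a group lie in an interval of length $1/(2K)$, and both parts of Lemma 2 apply. In particular,
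$$\Big\|\frac1{|B|}\sum_{p\in B}S_{e_p}g^*-S_{\bar e_B}g^*\Big\|\le\frac{v_BD_2}{2}.\tag{11}$$

*Step 2: $g^*$ is retained.* If $g^*$ is constant, this follows from Step 1 for large $C_1$. Otherwise choose $s_B$ within $1/m$ of the phase of the first window of $B$, using the nearest representative modulo one. Then $\theta_q-s_B\in I$ for all $q\in B$. The function $\Phi=\Phi_{g^*}$ has
$$\Phi'(x)=\sum_k(2\pi k)^2|g_k^*|^2\cos(2\pi kx)\in[D_1^2/2,\ D_1^2],\qquad x\in I.$$
Moreover,
$$\langle S_{-s_B}Z_q,(g^*)'\rangle=\Phi(\theta_q-s_B)+\langle S_{-s_B}(b_q+\xi_q),(g^*)'\rangle.$$
The value $\Phi(x_p)$ is the point of the interval $\Phi(I)$ nearest to the average of these quantities. So (5) and (10) give
$$|\theta_p-s_B-x_p|\le C\Big(\sqrt{\frac{wL}\mu}+\frac\delta{D_1}+\frac1{D_1}\sqrt{\frac L{w\mu}}\Big)\le C\Big(\sqrt{\frac{wL}\mu}+\frac\delta{D_1}\Big),$$
because $1/D_1\le w$. For the first $w$ windows of $B$, the same bound follows from (5) alone.

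The left side is also at most $1/K$, and $\min(\delta^2/D_1^2,K^{-2})\le\delta/(KD_1)$. Using (9) and $wD_1\le1+D_1$, we obtain
$$v_BD_2\le CKD_1\Big(\frac{wL}{\mu}+\frac{\delta}{KD_1}\Big)\le C(1+D_1)\frac{KL}\mu+C\delta\le C\delta.$$
The last step uses $KL/\mu\le\delta$ if $\alpha\ge1$, and $K^{2-\alpha}L/\mu\le K^{-\alpha}\le C\delta$ if $\alpha<1$.

Now choose $a_B$ so that $|\bar e_B|\le1/m$. This does not change $v_B$. By (9) and (11), the average of $S_{e_p}g^*$ over each group is within $C\delta$ of $g^*$. Together with Step 1 and the bound on $b_p$, this proves (2) and (3) once $C_1$ is large enough.

*Step 3: the other retained templates.* Let a candidate with template $g$ satisfy (2) and (3). Put
$$\bar g=\frac1T\sum_pS_{e_p}g^*,\qquad v=\frac1T\sum_B|B|v_B.$$
By (2) and Step 1, $\|g-\bar g\|\le C\delta$. Lemma 2, applied in each group, gives $|\bar g_k|\le(1-8k^2v)|g_k^*|$. Since $\Delta$ is 1-Lipschitz in each argument,
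$$\Delta(g,g^*)\le C\delta,\qquad \Delta(g^*,g)\ge\frac{2}{\pi^2}vD_2-C\delta.\tag{12}$$
In (3), take $h=g^*$ and $z_B$ within $1/m$ of $\bar e_B$. Then (9), (11), (12) and Step 1 give
$$d(g,g^*)\le\frac1T\sum_B|B|\,\|S_{z_B}g^*-g\|\le C\delta+\frac{vD_2}2\le C\delta+C\Delta(g^*,g).\tag{13}$$

*Step 4: selection.* By the first part of (12), the selection criterion is at most $C\delta$ at $g^*$, and hence also at $\hat f_\alpha$. As $g^*$ is retained, $\Delta(g^*,\hat f_\alpha)\le C\delta$. So (13) shows that, for a constant $C_2$,
$$P\big(d(\hat f_\alpha,f)>C_2\delta(\alpha)\big)\le3\mu^{-3}.\tag{14}$$

Finally, let $\beta_*$ be the largest grid point not exceeding $\alpha$. The Hölder balls are nested, so (14) applies at every grid point $\beta\le\beta_*$. Outside an event of probability $CL\mu^{-3}$, the value $\beta_*$ passes the Lepski test, and then $d(\hat f,f)\le3C_2\delta(\beta_*)$. Since $\alpha-\beta_*\le1/L$ and $n\le\mu^2$, we have $\delta(\beta_*)\le C\delta(\alpha)$. The loss is bounded and $\delta(\alpha)^2\ge\mu^{-2}$, so the exceptional event is negligible. ∎

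**Proof of theorem 3.** Apply Lemma 1 with $g=V_Kf$. Since $f$ is Lipschitz, the proof of that lemma also shows that the first coefficient of $Z_{p-1}$ is $f_1e^{2\pi\mathrm i\theta_{p-1}}$ plus an error with fourth moment at most $C\mu^{-2}$. The increment $\theta_p-\theta_{p-1}$ obeys the same moment bound. As $|f_1|\ge\rho$,
$$\theta_p-\varphi_p=-\frac{\arg f_1}{2\pi}+e_p\pmod1,\qquad Ee_p^4\le C\mu^{-2}.$$
By the first part of Lemma 2 and (4), the average of the $S_{\theta_p-\varphi_p}g$ has mean squared $d$-distance from $g$ at most $C\|g''\|^2\mu^{-2}\le C\mu^{-(\alpha\wedge2)}$. The $S_{-\varphi_p}\xi_p$ are martingale differences, so their average has mean squared norm at most $CK/n$. The terms $b_p$ and $f-g$ contribute at most $C(K^{-2\alpha}+\mu^{-(\alpha\wedge2)})$. The choice of $K$ finishes the proof. ∎

Three more lemmas are needed for the lower bound. Here $\|\cdot\|_1$ is the total mass of the variation of a signed measure, and $|\cdot|$ is the Euclidean norm. The first lemma is the usual moment comparison for Gaussian mixtures. Its use with signals made of two frequencies comes from multi-reference alignment; see Bandeira et al. (2020).

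**Lemma 3** *Let $X_+$ and $X_-$ be random vectors with $|X_\pm|\le\sigma$ whose mixed moments agree up to order $D\ge1$. After adding independent $N(0,\sigma^2\mathrm{Id})$ noise, their laws are within $2/\sqrt{D!}$ in $\|\cdot\|_1$.*

Proof: Take likelihood ratios with respect to pure noise. Those of two fixed means $x,x'$ have inner product $\exp(x\cdot x'/\sigma^2)$. Expanding the exponential shows that the squared $L^2$ distance between the two mixture ratios is
$$\sum_j\frac{|EX_+^{\otimes j}-EX_-^{\otimes j}|^2}{\sigma^{2j}j!}\le\sum_{j>D}\frac4{j!}\le\frac4{D!}.$$
The $L^1$ distance is at most the $L^2$ distance. ∎

The energy of a whole record is far too large for Lemma 3. The next lemma reduces the comparison to short stretches. It adapts the splitting method of Nummelin (1978), allowing the remainder to have a small negative part.

**Lemma 4** *Let $G_+$ and $G_-$ be Markov kernels that take a state on the circle to an output and a new state. Let $G_0$ give an output with a fixed law and an independent uniform state. Suppose $0<\kappa<1$ and, at every state,*
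$$\|G_\pm-\kappa G_0\|_1\le1-\kappa+\eta,\qquad \eta\le\min(\kappa/2,1/n).$$
*Let $P_\pm^r$ be the law of $r$ successive outputs from a uniform initial state. Then, for $J\le n$ and every integer $r_0\ge1$,*
$$\|P_+^J-P_-^J\|_1\le en\Big(r_0^22^{r_0}\max_{r\le r_0}\|P_+^r-P_-^r\|_1+\frac4\kappa e^{-\kappa r_0/2}\Big).$$

Proof: Put $H_\pm=G_\pm-\kappa G_0$. Let $W_\pm^r$ be the signed measure on outputs obtained by applying $H_\pm$ $r$ times from a uniform state. Then $\|W_\pm^r\|_1\le(1-\kappa+\eta)^r$.

Expand each of the $J$ kernels as $\kappa G_0+H_\pm$. A factor $G_0$ ignores its input and resets the state. Each term is therefore a product of output laws of $G_0$, each weighted by $\kappa$, and of measures $W_\pm^r$, one for each maximal run of factors $H_\pm$. Change the sign one run at a time. For a run with given position and length, the weights and norms of the other factors sum, over all terms, to at most $(1+\eta)^J\le e$. Hence
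$$\|P_+^J-P_-^J\|_1\le en\sum_{r\ge1}\|W_+^r-W_-^r\|_1.$$

The terms with $r>r_0$ are at most $2(1-\kappa/2)^r$, and they sum to at most $4\kappa^{-1}e^{-\kappa r_0/2}$. For $r\le r_0$, expand $H_\pm=G_\pm-\kappa G_0$ in $W_\pm^r$. This gives $2^r$ terms with coefficients of modulus at most one. Each is a product of output laws of $G_0$ and at most $r$ laws $P_\pm^{r'}$ with $r'\le r$. So
$$\|W_+^r-W_-^r\|_1\le r2^r\max_{r'\le r}\|P_+^{r'}-P_-^{r'}\|_1.\qquad∎$$

The last lemma hides the sign of a Doppler function. Oscillation under a smooth envelope was used for a related purpose, in a discrete deletion model, by Rivkin et al. (2025).

**Lemma 5** *Let $h(x)=A\sin^2(\pi x)\cos(\omega\cot\pi x)$, with $0<A\le\sigma$ and $\omega>0$. Let $Q_\pm^N$ be the law of the values of $\pm h$ at $N$ ordered uniform points of $[0,1]$, plus independent $N(0,\sigma^2)$ noise. For $0<\tau\le1/2$,*
$$\|Q_+^N-Q_-^N\|_1\le\frac{4(1+8\tau^2)^N}{e^{\omega\tau}-1}.$$

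Proof: The increasing map $u=-\cot\pi x$ sends the uniform law to the density $\chi(u)=1/(\pi(1+u^2))$. Put $a(u)=A/(1+u^2)$, let $\phi$ be the $N(0,\sigma^2)$ density, and define
$$q_\psi(y)=N!\int_{u_1<\dots<u_N}\prod_i\chi(u_i)\,\phi\big(y_i-a(u_i)\cos(\omega u_i+\psi)\big)\,du.$$
The two laws have densities $q_0$ and $q_\pi$. Let $c_j(y)$ be the Fourier coefficients of $\psi\mapsto q_\psi(y)$. Translating all the $u_i$ by a real $s$ preserves their order, so
$$e^{-\mathrm ij\omega s}c_j(y)=\frac{N!}{2\pi}\int_0^{2\pi}\!\!\int_{u_1<\dots<u_N}e^{-\mathrm ij\psi}\prod_i\chi(u_i+s)\,\phi\big(y_i-a(u_i+s)\cos(\omega u_i+\psi)\big)\,du\,d\psi.$$
For $s$ in a compact subset of $|\operatorname{Im}s|<1$, we have $|\chi(u+s)|\le C\chi(u)$, and $a(u+s)$ is bounded. Both sides are thus analytic in this strip, and we may take $s=\mathrm i\tau\operatorname{sign}(j)$.

From $|1+(u\pm\mathrm i\tau)^2|\ge(1-\tau^2)(1+u^2)$ we get
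$$|\chi(u\pm\mathrm i\tau)|\le(1+2\tau^2)\chi(u),\qquad|\operatorname{Im}a(u\pm\mathrm i\tau)|\le2A\tau.$$
Also $\int|\phi(y-z)|\,dy=\exp((\operatorname{Im}z)^2/(2\sigma^2))$. Therefore
$$e^{|j|\omega\tau}\int|c_j(y)|\,dy\le\big((1+2\tau^2)e^{2\tau^2}\big)^N\le(1+8\tau^2)^N.$$
Since $|q_0-q_\pi|\le2\sum_{j\ne0}|c_j|$ almost everywhere, the lemma follows. ∎

**Proof of theorem 2.** We use Fano's inequality and the two-point bound; see Tsybakov (2009, Chapter 2). The latter says that if $f_\pm\in\Lambda^\alpha(M)$ give records whose laws are within $1$ in $\|\cdot\|_1$, then
$$R(n,\mu)\ge d(f_+,f_-)^2/16.\tag{15}$$

*The term $n^{-2\alpha/(2\alpha+1)}$.* Let $K=\lceil Cn^{1/(2\alpha+1)}\rceil$. Sums of $K$ disjoint smooth bumps, chosen by the Varshamov–Gilbert lemma, give $2^{K/8}$ members of $\Lambda^\alpha(M)$. They are separated by $cK^{-\alpha}$ in $L^2$ and satisfy $\|f\|\le CK^{-\alpha}$ and $\|f'\|\le CK^{1-\alpha}$.

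The shifts of one member form a curve of length at most $CK^{1-\alpha}$ in $L^2$. For small $c'$, at most $CK$ members lie within $c'K^{-\alpha}$ of this curve. So $2^{K/8}/(CK)$ of them are separated by $c'K^{-\alpha}$ in $d$. Each $t_i$ is uniform modulo one. Even with the times revealed, the Kullback–Leibler divergence from $f=0$ is therefore at most $CnK^{-2\alpha}$. If the constant in $K$ is large, Fano's inequality gives $R(n,\mu)\ge cK^{-2\alpha}$.

*The floor for $\alpha\ge1$.* Put
$$Q=\lceil(\mu\log n)^{1/(\alpha+1)}\rceil,\qquad D=\lceil C_*\log n\rceil,\qquad A=c_*Q^{-\alpha},$$
and
$$f_\pm(x)=A\{\cos(2\pi Qx)\pm D^{-\alpha}\cos(2\pi QDx)\}.$$
These belong to $\Lambda^\alpha(M)$ when $c_*$ is small. Treating $|\psi|\le\pi/(2D)$ and $\pi/(2D)<|\psi|\le\pi$ separately gives
$$d(f_+,f_-)^2=A^2\min_\psi\{1-\cos\psi+D^{-2\alpha}(1+\cos D\psi)\}\ge\tfrac12A^2D^{-2\alpha}.\tag{16}$$

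Take $Qt_i$ modulo one as the state, and let one output consist of $\ell=\lceil\mu^2/Q^2\rceil$ responses. This defines kernels $G_\pm$. Let the output of $G_0$ be pure noise. We check the hypothesis of Lemma 4.

By Stirling's formula, $E_1+\dots+E_\ell$ has density at least $c/\sqrt\ell$ on $[\ell,\ell+\sqrt\ell]$. Multiplication by $Q/\mu$ turns this into an interval of length at least one. Hence the new state has density at least $2\kappa$ on the circle, for an absolute constant $\kappa>0$.

The vector $X$ of signal values in one output satisfies
$$|X|^2\le4\ell A^2\le4c_*^2\big(Q^{-2\alpha}+\mu^2Q^{-2\alpha-2}\big)\le\frac{8c_*^2}{\log n}=:\sigma^2\epsilon^2.$$
Let $\phi_X$ be the density of $X$ plus noise. Let $G'$ move the state as $G_\pm$ does but give pure noise as output. Then $G'\ge2\kappa G_0$, so $G_\pm-\kappa G_0\ge G_\pm-G'/2$. Conditioning on the times shows that the negative part of this kernel has mass at most
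$$\sup_{|X|\le\sigma\epsilon}\int(\phi_0/2-\phi_X)_+\le\tfrac12P\big(\epsilon\varepsilon_1-\epsilon^2/2<-\log2\big)\le\tfrac12e^{-1/(8\epsilon^2)},$$
provided $\epsilon\le1/2$. The signed mass of $G_\pm-\kappa G_0$ is $1-\kappa$. So Lemma 4 applies with $\eta=e^{-1/(8\epsilon^2)}$ once $c_*$ is small.

Choose $r_0=\lceil C\log n\rceil$ so that $4\kappa^{-1}e^{-\kappa r_0/2}\le1/(8n)$. Decrease $c_*$ so that $r_0\epsilon^2\le1$. The signal vector of $r\le r_0$ outputs then has norm at most $\sigma$.

Its moments of order at most $D$ do not depend on the sign. To see this, condition on the spacings and expand a product of at most $D$ signal values as a trigonometric polynomial in $Qt_0$. Each term has frequency $a+a'D$, where $a$ comes from the slow cosines, $a'$ comes from the fast ones, and $|a|+|a'|\le D$. The term carries the sign $(\pm1)^{a'}$. Averaging over $t_0$ leaves only the terms with $a+a'D=0$, and this forces $a'=0$.

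Lemma 3 now gives $\|P_+^r-P_-^r\|_1\le2/\sqrt{D!}$ for $r\le r_0$. Choose $C_*$ so that $2r_0^22^{r_0}/\sqrt{D!}\le1/(8n)$. By Lemma 4 with $J=\lceil n/\ell\rceil$, the laws of the two records are within $e/4<1$. From (15) and (16),
$$R(n,\mu)\ge c(QD)^{-2\alpha}\ge c(\mu\log n)^{-\frac{2\alpha}{\alpha+1}}(\log n)^{-2\alpha}.$$

*The floor for $\alpha<1$.* In Lemma 5, take $\omega=C_*\sqrt\mu\log n$, $A=c_*\omega^{-\alpha}$ and $\tau=1/(2\sqrt\mu)$. Define
$$f_\pm(x)=\begin{cases}h(2x),&0\le x<1/2,\\ \pm h(2x-1),&1/2\le x<1.\end{cases}$$
These functions are bounded by $A$ and have Lipschitz constant at most $CA\omega$. So they lie in $\Lambda^\alpha(M)$ for small $c_*$. The function $f_+$ has only even frequencies and $f_-$ has only odd ones. Thus $d(f_+,f_-)^2=2\|h\|^2$, which is at least $cA^2$ for large $C_*$ by the Riemann–Lebesgue lemma.

Generate the record from a Poisson process on $[0,\infty)$ with the independent point $t_0$ added, attaching a response to every point. Reveal which cell $[j/2,(j+1)/2)$ contains $t_0$, and reveal the ordered responses in each of the first $J=2+\lceil40n/\mu\rceil$ cells. Given the cell of $t_0$, the cells are independent. Their counts are Poisson with mean $\mu/2$, with one extra point in that cell. Since $1+8\tau^2=1+2/\mu$, Lemma 5 bounds the distance between the two laws of a cell by $8e/(e^{\omega\tau}-1)$.

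Given the revealed data, the rank of $t_0$ within its cell is uniform under either hypothesis. The record can therefore be generated from these data without knowing the sign, unless $t_n\ge J/2$. By Markov's inequality that event has probability at most $1/20$. The laws of the two records are consequently within
$$\frac1{10}+\frac{8eJ}{n^{C_*/2}-1}\le1$$
for large $C_*$. By (15), $R(n,\mu)\ge c\mu^{-\alpha}(\log n)^{-2\alpha}$. The three bounds together prove the theorem. ∎

**Proof of corollary 2.** The proof of Theorem 1 uses only independence of the spacings, their first two moments, and Bernstein's inequality. For $\alpha\ge1$, the proof of Theorem 2 uses their law only through the lower bound on the density of $E_1+\dots+E_\ell$. For a bounded density with finite variance, the densities of the standardized sums converge uniformly to the normal density (Feller (1971), Section XV.5). The required bound therefore holds for all $\ell\ge\ell_0$, where $\ell_0$ depends on the law. Taking $\ell=\max(\ell_0,\lceil\mu^2/Q^2\rceil)$ changes only the constants. ∎
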